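# Look-Ahead Pricing for Linear Programs with Column-Dependent-Rows: Sharp Guarantees from the Sign Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract:** Muter, Birbil and Bülbül gave a sufficient optimality condition for simultaneous column-and-row generation when the linking constraints have a block structure and prescribed signs. We replace it by a pricing subproblem with a look-ahead depth $t$ that allows arbitrary signs and needs no blocks. The missing rows whose duals it anticipates must have zero right-hand sides, and a nonnegative combination of columns supplying each of them must be known. The guarantee depends on an index $\eta$ of the sign pattern. For $\eta<1$, a depth depending only on $\eta$ decides exactly whether the current duals extend to these rows. For every $\eta$, passing the test bounds the optimality gap with the error coefficient $\varepsilon_t=\eta^t/(1+\eta+\dots+\eta^{t-1})$. If all linking rows are of the above kind and $t$ is fixed, polynomially many calls to the subproblem produce a solution that passes the test. For problems of covering type, this solution is within a factor $1+\varepsilon_t$ of optimal. The factor tends to $\max\{1,\eta\}$, and for every rational $\eta>1$, beating this limit by a constant can require exponentially many columns, whatever the algorithm.

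*Keywords:* linear programming; column-and-row generation; column-dependent-rows; pricing subproblem; sign pattern; bound propagation.

---

**1. Introduction.** Column generation proves optimality by checking that the duals of a restricted master problem give every absent column a nonnegative reduced cost. If absent columns bring their own constraints, some of the duals needed for this check are unavailable. Muter, Birbil and Bülbül (2013), henceforth MBB, call such linear programs problems with *column-dependent-rows* (CDR-problems). Their main result, Theorem 3.1, states that the restricted solution is optimal once three pricing subproblems (PSPs) return nonnegative values. It requires the linking constraints to split into blocks with prescribed signs. It has no converse, and it bounds neither the work nor the number of generated columns.

The difficulty is visible in the constraints
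$$y_k-x_{kl}\ge 0,\qquad y_l-x_{kl}\ge 0,$$
where $x_{kl}$ earns a reward and all three variables are absent. The two missing duals must divide the reward between $y_k$ and $y_l$. The test of MBB charges each of them the full amount. This is safe, but it can reject an optimal solution until every column has been generated (Example 4.1). A correct division depends on the other partners of $k$ and $l$, on their partners, and so on. We ask how far a PSP has to look, and what is lost if it stops at depth $t$.

We answer both questions in terms of one number $\eta$, computed from the signs of the linking coefficients. We anticipate duals only for rows with zero right-hand side that can be supplied in the sense of Assumption 2.2. There are three contributions.

1. *An optimality theorem for arbitrary sign patterns* (Theorem 3.1). The depth-$t$ PSP either proves that the current duals cannot be extended to these rows, or bounds the optimality gap with the coefficient $\varepsilon_t$. The test is exact at bounded depth if $\eta<1$, and exact in the limit if $\eta=1$. The certificate of MBB is the special case in which all missing duals are fixed in advance.
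2. *A polynomial bound* (Theorem 3.2). If all linking rows qualify and $t$ is fixed, polynomially many PSP calls suffice, however many rows and columns there are. For problems of covering type, the approximation ratio is $1+\varepsilon_t$.
3. *Matching limits* (Section 5). The threshold $\eta=1$ is correct for every sign pattern. The coefficient $\varepsilon_t$ is best possible for our PSP when $\eta$ is a positive integer and $t\ge2$. For rational $\eta>1$, no method that generates polynomially many columns beats the ratio $\eta$ by a constant, even under the assumptions of MBB.

Section 2 presents the model, the index and the related work. Section 3 develops the method, and Section 4 applies it to multi-stage cutting stock (MSCS) and quadratic set covering (QSC). Section 5 proves the lower bounds, and Section 6 concludes.

**2. CDR-Problems and Their Index.** We write the master problem as
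$$(\mathbf{MP})\qquad \text{minimize } f^\top z\quad\text{subject to}\quad Gz\ge h,\quad Mz\ge r,\quad z\ge 0 .$$
The $m$ rows of $G$ are known explicitly. The set $Q$ of columns and the set $I$ of linking rows, which are the rows of $M$, are finite but may be exponentially large. The model of MBB has $z=(y,x)$, a block-diagonal $G$, and $M=(C\;\,D)$. We suppose that (MP) has an optimal solution $z^*$, with value OPT. The *short restricted master problem* (SRMP) keeps all rows of $G$, some columns, and some linking rows.

ASSUMPTION 2.1 *The optimal solution of the SRMP, padded with zeros, is feasible for (MP).*

This is the consequence of Assumption 2.2 of MBB that we retain. Their Assumptions 2.1 and 2.3, on blocks and signs, are not used.

Fix *prices* $\pi\ge0$ and $w\ge0$ for the rows of $G$ and $M$, and put
$$V=h^\top\pi+r^\top w,\qquad \bar c=f-G^\top\pi-M^\top w .$$
We speak of *SRMP prices* if $(\pi,w)$ extends an optimal dual solution of the SRMP and $w_i=0$ on every missing row with $r_i\ne0$. In that case $V$ is the value of the SRMP.

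Next, choose a set $R\subseteq\{i\in I: r_i=0\}$ of *free rows*, whose prices may still be raised. Typically these are missing rows. Let $M_R$ be the corresponding submatrix. For $\omega\in\mathbb R^R_+$, write
$$\bar c_j(\omega)=\bar c_j-\sum_{i\in R}M_{ij}\omega_i .$$
Every feasible solution $z$ of (MP) satisfies
$$f^\top z=\bar c(\omega)^\top z+\pi^\top Gz+w^\top Mz+\omega^\top M_Rz\;\ge\; V+\bar c(\omega)^\top z. \tag{1}$$
We call $\omega\ge0$ a *completion* if $\bar c(\omega)\ge0$. By (1), a completion of SRMP prices proves that the SRMP solution is optimal for (MP).

Let $\mathbf 1_i$ and $e_j$ denote the unit vectors of $\mathbb R^R$ and $\mathbb R^Q$.

ASSUMPTION 2.2 *For each $i\in R$ we know a* supply vector *$p^i\ge0$ with $M_Rp^i\ge\mathbf 1_i$.*

Put $W_i=\bar c^\top p^i$. Every completion satisfies $\omega_i\le\omega^\top M_Rp^i\le W_i$, so supply vectors give initial upper bounds on the unknown duals.

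For a column $j$, let
$$P_j=\{i\in R:M_{ij}>0\},\qquad N_j=\{i\in R:M_{ij}<0\}.$$
We call $j$ a *supplier* if $P_j\neq\emptyset$, and a *consumer* otherwise. A supplier may have entries of both signs. The set of suppliers is denoted by $S$.

DEFINITION 2.1 *For $\theta\in[0,1]^R$, the* load *of column $j$ is*
$$\sum_{i\in P_j}(1-\theta_i)+\sum_{i\in N_j}\theta_i .$$
*The* index *$\eta$ is the least nonnegative number for which some $\theta$ gives every consumer a load of at most $1$ and every supplier a load of at most $\eta$.*

The index exists because $\theta=0$ gives every consumer load zero. From now on, $\theta$ denotes a vector attaining it. Our PSP uses neither $\theta$ nor $\eta$.

DEFINITION 2.2 *A problem is of* covering type *if $r=0$, $R=I$, $f\ge0$, and all entries of every supplier in $G$ and $M$ are nonnegative.*

**2.1 Illustrative Examples.** In the two-stage cutting stock problem, each intermediate roll has one linking row. First-stage patterns produce such rolls, and each second-stage pattern consumes one. Taking $\theta\equiv1$ shows that $\eta=0$.

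For pairwise interactions, take a graph with vertex set $K$ and edge set $E$, and consider
$$\text{minimize }\sum_{k\in K}y_k\quad\text{subject to}\quad \sum_{e\in E}x_e\ge1,\qquad y_k-x_e\ge0\ \ (e\in E,\ k\in e),\qquad x,y\ge0. \tag{2}$$
This is the densest-subgraph program of Charikar (2000), normalized differently. It is of covering type, and it satisfies all three assumptions of MBB, with the edges as minimal variable sets. The numbers $1-\theta_i$ divide at least one unit per edge between its two ends, and $\eta$ is the smallest possible maximum received by a vertex. The max-flow min-cut theorem therefore gives
$$\eta=\max_{\emptyset\ne T\subseteq K}\frac{|E(T)|}{|T|}, \tag{3}$$
where $E(T)$ is the set of edges inside $T$.

**2.2 Related Literature.** Zak (2002) generated rows and columns together for MSCS, and Feillet et al. (2010) constructed the missing duals for two particular models. MBB gave a generic construction, and later treated the same class by Benders decomposition (Muter et al., 2018). Other frameworks are due to Sadykov and Vanderbeck (2013), Maher (2016) and Spliet (2024). These works establish valid stopping conditions. To our knowledge, they do not characterize the sign patterns for which bounded look-ahead is exact, or determine its loss on the other patterns.

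Our tools come from three other sources. First, the recursion in Section 3.1 is bound propagation (see Belotti et al., 2010), applied to the missing duals.

Second, Definition 2.1 is a variant of the satisfiability index of Boros et al. (1994), in which all constraints are treated alike. Kimura and Makino (2012) used that index to prove a complexity trichotomy for integer linear systems. Their threshold is also $1$, and our case $\eta\le1$ is the continuous counterpart of the q-Horn case.

Third, and closest technically, is the work of Floréen et al. (2009) on distributed algorithms for max-min linear programs with nonnegative data. They propagate bounds along trees and average over the depths. With at most $\Delta_I$ variables per packing row and $\Delta_K$ per covering row, they obtain the ratio $\Delta_I(1-1/\Delta_K)(1+O(1/t))$ at depth $t$. Floréen et al. (2008) prove a matching bound for local algorithms using graphs of large girth. We borrow both ideas.

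For problems of covering type, finding a completion is such a packing and covering system, and $\theta\equiv1/\Delta_K$ gives $\eta\le\Delta_I(1-1/\Delta_K)$. Lemma 3.2 goes further in three ways. It allows arbitrary signs. It replaces the degrees by $\eta$, which can be bounded when the degrees are not. Its error also converges geometrically when $\eta\ne1$. We make no claim about the distributed model.

**3. Proposed Solution Method.** Fix a depth $t\ge1$. An iteration solves the SRMP, extends its duals by zeros, and selects $R$ among the missing rows. It then calls a single PSP, which searches for a tree-shaped combination of columns with negative reduced cost. If one is found, its columns and the rows they induce enter the SRMP. Otherwise the method stops. Columns already present have $\bar c_j\ge0$, so each iteration but the last adds a new column, and the method is finite.

We describe the PSP from the dual side, then from the primal side, and then prove the guarantees.

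**3.1 Propagating the Missing Duals.** We compute lower bounds $L^s$ and upper bounds $U^s$ on the unknown duals, starting from $L^0=0$ and $U^0=W$. The *slack* of column $j$ at step $s$ is its reduced cost under the bounds most favorable to it:
$$\sigma^s_j=\bar c_j-\sum_{i\in P_j}M_{ij}L^s_i+\sum_{i\in N_j}|M_{ij}|\,U^s_i. \tag{4}$$
The bounds are updated by
$$U^{s+1}_i=\min\Big\{U^s_i,\ \min_{j:\,i\in P_j}\Big(L^s_i+\frac{\sigma^s_j}{M_{ij}}\Big)\Big\}, \tag{5}$$
$$L^{s+1}_i=\max\Big\{L^s_i,\ \max_{j\in S:\,i\in N_j}\Big(U^s_i-\frac{\sigma^s_j}{|M_{ij}|}\Big),\ \max_{j\notin S:\,i\in N_j}\Big(U^{s+1}_i-\frac{\sigma^{s+1}_j}{|M_{ij}|}\Big)\Big\}. \tag{6}$$
The slack of a consumer involves only upper bounds, so (6) is well defined once (5) has been evaluated. The sequence $L^s$ is nondecreasing, and $U^s$ and $\sigma^s$ are nonincreasing. The value of the depth-$t$ PSP is
$$\zeta_t=\min\Big\{\min_{i\in R}W_i,\ \min_{j\in Q}\sigma^t_j\Big\}. \tag{7}$$

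**3.2 The Look-Ahead Pricing Subproblem.** The bounds need not be stored for all rows, because (7) is a minimization over small combinations of columns. We define families of vectors in $\mathbb R^Q_+$, starting from $\mathcal L_i^0=\{0\}$ and $\mathcal U^0_i=\{p^i\}$. Let $\mathcal T^s_j$ consist of all vectors
$$z=e_j+\sum_{i\in P_j\cup N_j}|M_{ij}|\,q^i,\qquad q^i\in\mathcal L^s_i\ \ (i\in P_j),\qquad q^i\in\mathcal U^s_i\ \ (i\in N_j). \tag{8}$$
To *prune* (8) at $i$ means to delete the term $|M_{ij}|q^i$ and divide the remainder by $|M_{ij}|$. The families grow as follows.

- $\mathcal U^{s+1}_i$ consists of $\mathcal U^s_i$ and the prunings at $i$ of the members of $\mathcal T^s_j$ with $i\in P_j$.
- $\mathcal L^{s+1}_i$ consists of $\mathcal L^s_i$ and, for each $j$ with $i\in N_j$, the prunings at $i$ of the members of $\mathcal T^s_j$ if $j\in S$, or of $\mathcal T^{s+1}_j$ if $j\notin S$.

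Finally, let $\mathcal T^t=\{p^i:i\in R\}\cup\bigcup_{j}\mathcal T^t_j$. This family does not depend on the prices.

LEMMA 3.1 *Every $z\in\mathcal T^t$ satisfies $z\ge0$ and $M_Rz\ge0$. Moreover, $\zeta_t=\min\{\bar c^\top z:z\in\mathcal T^t\}$.*

PROOF. We prove the following by induction, in the order in which the families are defined:
$$M_Rq\ge\mathbf 1_i\ \ (q\in\mathcal U^s_i),\qquad \min_{q\in\mathcal U^s_i}\bar c^\top q=U^s_i,$$
$$M_Rq\ge-\mathbf 1_i\ \ (q\in\mathcal L^s_i),\qquad \min_{q\in\mathcal L^s_i}\bar c^\top q=-L^s_i .$$
These statements hold for $s=0$. Suppose they hold for the families used in (8). Then $M_R(|M_{ij}|q^i)\ge-M_{ij}\mathbf 1_i$ for each $i$, so $M_Rz\ge0$. The vectors $q^i$ are chosen independently, so the least cost in $\mathcal T^s_j$ is $\sigma_j^s$.

A pruning $q$ at $i\in P_j$ satisfies $M_Rq\ge\mathbf 1_i$, and its least cost is $L^s_i+\sigma^s_j/M_{ij}$. A pruning $q$ at $i\in N_j$ satisfies $M_Rq\ge-\mathbf 1_i$, and its least cost is $-(U^s_i-\sigma^s_j/|M_{ij}|)$. Comparison with (5) and (6) completes the induction, and the lemma follows from (7). □

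Suppose that each column has at most $\Delta$ nonzeros in $M_R$, where $\Delta\ge2$. Each step adds at most two layers of columns. A member of $\mathcal T^t$ is therefore assembled along a tree of at most
$$\tau=1+\Delta\sum_{s=0}^{2t}(\Delta-1)^s$$
columns and supply vectors. This number is independent of $|Q|$ and $|I|$.

**3.3 Optimality and Complexity.** We now construct duals for the case in which the PSP finds nothing. With the convention $0^0=1$, let
$$\Lambda_t=\sum_{s=0}^{t-1}\eta^s,\qquad \varepsilon_t=\frac{\eta^t}{\Lambda_t}=\eta-1+\frac1{\Lambda_t},\qquad \omega^s_i=\theta_iL^s_i+(1-\theta_i)U^s_i .$$
If $\eta=1$, then $\varepsilon_t=1/t$. Otherwise $\varepsilon_t$ converges geometrically to $\max\{0,\eta-1\}$. The next two lemmas hold for any vector $\bar c$ and any starting bounds $W\ge0$.

LEMMA 3.2 *Suppose that $W\ge0$ and $\sigma^t\ge0$. For $1\le s\le t$ we have $0\le\omega^s\le W$ and*
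$$\bar c_j(\omega^s)\ge0\quad(j\notin S),\qquad\quad \bar c_j(\omega^s)\ge\sigma^s_j-\eta\,\sigma^{s-1}_j\quad(j\in S). \tag{9}$$
*The average $\omega=\Lambda_t^{-1}\sum_{s=1}^t\eta^{t-s}\omega^s$ satisfies $0\le\omega\le W$ and*
$$\bar c_j(\omega)\ge0\quad(j\notin S),\qquad\quad \bar c_j(\omega)\ge-\varepsilon_t\,\sigma^0_j\quad(j\in S). \tag{10}$$

PROOF. By monotonicity, $\sigma^s\ge0$ for all $s\le t$. Hence (5) gives $0\le U^s\le W$, and (6) gives $0\le L^s\le W$. Thus $0\le\omega^s\le W$.

Put $g^s_{ij}=|M_{ij}|(U^s_i-L^s_i)$. By (4),
$$\bar c_j(\omega^s)=\sigma^s_j-\sum_{i\in P_j}(1-\theta_i)\,g^s_{ij}-\sum_{i\in N_j}\theta_i\,g^s_{ij}. \tag{11}$$
If $j$ is a consumer, the last term of (6) gives $g^s_{ij}\le\sigma^s_j$ for all $i\in N_j$. The load of $j$ is at most $1$, so (11) is nonnegative.

If $j$ is a supplier, then (5), (6) and monotonicity give
$$g^s_{ij}\le M_{ij}(U^s_i-L^{s-1}_i)\le\sigma^{s-1}_j\qquad(i\in P_j),$$
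$$g^s_{ij}\le|M_{ij}|(U^{s-1}_i-L^s_i)\le\sigma^{s-1}_j\qquad(i\in N_j).$$
The load of $j$ is at most $\eta$, so (11) yields (9).

The vector $\omega$ is a convex combination of the $\omega^s$, and $\bar c_j(\cdot)$ is affine. This proves the bounds on $\omega$ and the claim for consumers. For a supplier, the weights make the sum telescope:
$$\Lambda_t\,\bar c_j(\omega)\ge\sum_{s=1}^t\eta^{t-s}\big(\sigma^s_j-\eta\sigma^{s-1}_j\big)=\sigma^t_j-\eta^t\sigma^0_j\ge-\eta^t\sigma^0_j .\qquad\square$$

LEMMA 3.3 *If $\eta<1$ and $t\ge1+1/(1-\eta)$, then $\sigma^t_j=\sigma^{t-1}_j$ for every supplier $j$.*

PROOF. Let $\delta=1-\eta$. Give the bound $L_i$ the *height* $\theta_i$, and the bound $U_i$ the height $1-\theta_i$. For $i\in P_j\cup N_j$, call the bound of row $i$ that occurs in (4) the *input* of $j$ at $i$, and call the other bound its *output* at $i$. The load of $j$ is the sum of the heights of its outputs.

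In (5) and (6), column $j$ proposes a value for its output at $i$. The input at $i$ cancels from this proposal, which therefore depends only on the inputs at rows $i'\ne i$. Suppose the output at $i$ has height $a$ and the input at $i'$ has height $b$. Then $a+(1-b)$ is at most the load of $j$. Hence $b\ge a+\delta$ if $j$ is a supplier, and $b\ge a$ if $j$ is a consumer.

We claim that every bound of height greater than $1-s\delta$ is constant from step $s$ on. For $s=0$ there is no such bound. Assume the claim for $s$, and consider the bounds of height greater than $1-(s+1)\delta$. The proposals they receive from suppliers depend on bounds of height greater than $1-s\delta$, so these proposals are the same at all steps from $s+1$ on. This proves the claim for the upper bounds, which receive no other proposals. The proposals of consumers use upper bounds of the same step with height greater than $1-(s+1)\delta$, and we have just shown these to be constant. The claim follows for the lower bounds too.

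Every input of a supplier has height at least $\delta>0$, while $1-(t-1)\delta\le0$. So all these inputs are constant from step $t-1$ on. □

We can now state the main result.

THEOREM 3.1 *Let $(\pi,w)$ be prices with value $V$. Let $R$ be a set of linking rows with zero right-hand sides that satisfies Assumption 2.2 and has index $\eta$. Let $t\ge1$.*

a. *If $\zeta_t<0$, the PSP yields $z\ge0$ with $M_Rz\ge0$ and $\bar c^\top z<0$, and no completion exists.*

b. *If $\zeta_t\ge0$, then*
$$V-\mathrm{OPT}\;\le\;\frac{\eta^t}{1+\eta+\dots+\eta^{t-1}}\;\sum_{j\in S}\sigma^0_j\,z^*_j . \tag{12}$$

c. *Suppose that $\eta=0$, or that $\eta<1$ and $t\ge1+1/(1-\eta)$. Then a completion exists if and only if $\zeta_t\ge0$.*

d. *If $\eta\le1$, a completion exists if and only if $\zeta_s\ge0$ for all $s\ge1$.*

*For SRMP prices under Assumption 2.1, (12) bounds the optimality gap of the SRMP solution, and in case (c) the condition $\zeta_t\ge0$ proves this solution optimal.*

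PROOF. If $\omega$ is a completion, Lemma 3.1 gives $\bar c^\top z\ge\omega^\top M_Rz\ge0$ for all $z\in\mathcal T^t$, and so $\zeta_t\ge0$. Together with Lemma 3.1, this proves (a) and the necessity in (c) and (d).

Part (b) follows by substituting (10) into (1) with $z=z^*$.

For sufficiency in (c), suppose first that $\eta=0$. Then $\varepsilon_t=0$, and (10) gives a completion. In the other case, Lemma 3.3 and (9) give $\bar c_j(\omega^t)\ge(1-\eta)\sigma^t_j\ge0$ for every supplier, so $\omega^t$ is a completion.

For sufficiency in (d), Lemma 3.2 provides, for each depth $s$, a vector in the compact box $[0,W]$ that satisfies (10) with coefficient $\varepsilon_s$. Since $\varepsilon_s\to0$, any limit point of these vectors is a completion. □

MBB assign values to the missing duals by a fixed rule, using only rows with zero right-hand side. Their three conditions serve to show that the resulting reduced costs are nonnegative. Their certificate is thus the case $R=\emptyset$ of Theorem 3.1, in which $\eta=0$ and $\zeta_t=\min_j\bar c_j$.

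Our analysis also gives an exact certificate at every index, provided the test is passed with a margin.

COROLLARY 3.1 *Suppose $W\ge0$. Keep $W$, and run (4)–(6) with $\bar c_j$ lowered by $\varepsilon_t\sigma^0_j/(1+\varepsilon_t)$ for every supplier $j$. If all slacks at step $t$ are nonnegative, then the original prices have a completion.*

PROOF. The initial slack of supplier $j$ becomes $\sigma^0_j/(1+\varepsilon_t)$. The violation allowed by (10) for the lowered costs is then exactly the amount by which $\bar c_j$ was lowered. □

To bound the number of PSP calls, we choose the prices by the ellipsoid method. We use the following result of Grötschel et al. (1988, Theorem 6.4.9 and Lemma 6.5.15). Let a nonempty polyhedron in $\mathbb R^m$ be defined by inequalities of encoding length at most $\varphi$, and let a separation oracle return violated inequalities from this system. If a linear objective has a finite maximum, then an optimal point, and a basic optimal dual solution supported on returned inequalities, can be found in oracle-polynomial time.

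THEOREM 3.2 *Suppose that $r=0$, that $R=I$ satisfies Assumption 2.2, and that a feasible solution $z^0$ is given. Let the data be rational. Let $\beta$ bound the encoding lengths of $h$, of each column with its cost, and of $z^0$ and each $p^i$ together with the columns they use.*

*With a number of depth-$t$ PSP calls and an additional running time polynomial in $m$, $\tau$ and $\beta$, one can find a feasible solution $\bar z$ and prices $(\pi,0)$ with $f^\top\bar z=V$ and $\zeta_t\ge0$. The solution $\bar z$ is a nonnegative combination of at most $m$ members of $\mathcal T^t\cup\{z^0\}$. It is optimal in case (c) of Theorem 3.1. For problems of covering type,*
$$f^\top\bar z\le(1+\varepsilon_t)\,\mathrm{OPT}.$$

PROOF. Maximize $h^\top\pi$ over
$$\Pi=\{\pi\ge0:\ (Gz)^\top\pi\le f^\top z\ \text{ for all } z\in\mathcal T^t\cup\{z^0\}\}.$$
Each such $z$ satisfies $z\ge0$ and $Mz\ge0$. Hence $\Pi$ contains the $\pi$-part of an optimal dual solution of (MP). The objective is bounded on $\Pi$, because $h^\top\pi\le(Gz^0)^\top\pi\le f^\top z^0$.

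A member of $\mathcal T^t$ is a combination of at most $\tau$ columns and supply vectors. Each multiplier is a product of $O(t)$ numbers $|M_{ij}|^{\pm1}$, and $t\le\tau$. The inequalities of $\Pi$ therefore have encoding length polynomial in $m$, $\tau$ and $\beta$. We check $\pi\ge0$ and the inequality of $z^0$ directly, and by Lemma 3.1 one PSP call separates the rest.

The cited result yields an optimal $\pi$ and multipliers $\mu_z\ge0$, at most $m$ of them positive, such that $\bar z=\sum_z\mu_zz$ satisfies $G\bar z\ge h$ and $f^\top\bar z=h^\top\pi$. Also $M\bar z\ge0$, so $\bar z$ is feasible. Since $\pi\in\Pi$, we have $\zeta_t\ge0$, and Theorem 3.1 applies.

For a problem of covering type, each supplier has $\sigma^0_j=\bar c_j\le f_j$. As $f\ge0$, the sum in (12) is at most OPT. □

Theorem 3.2 treats the PSP as an oracle. Solving it can be NP-hard, as is already the case for ordinary cutting stock.

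**4. Applications of the Method.** We return to the two problems studied by MBB.

**4.1 Multi-Stage Cutting Stock.** MBB treat two stages, and we allow any number $d\ge2$. Label each intermediate roll by the stage that produces it, and discard rolls that cannot be produced. A chain of patterns leading from the stock roll to roll $i$ is a supply vector. Patterns of the middle stages consume one roll and produce others, so they have entries of both signs.

For the rolls produced at stage $\ell$, put $1-\theta_i=(2\Delta)^{-\ell}$. A first-stage pattern has load at most $1/2$. A middle pattern of stage $\ell$ has load at most $1-\frac12(2\Delta)^{-(\ell-1)}$. A last-stage pattern has load at most $1$. Hence $\eta<1$.

Here the depth $t=d-1$ is already exact, because the recursion reduces to dynamic programming. A pattern $j$ that consumes roll $i$ proposes for $L_i$ the value $\sum_{i'\in P_j}M_{i'j}L_{i'}-\bar c_j$, which involves only rolls of the next stage. By backward induction on the stages, $L^s$ is constant from step $d-1$ on. Thus $\bar c_j(L^{d-1})\ge0$ for all patterns after the first stage. For a first-stage pattern, $\bar c_j(L^{d-1})=\sigma^{d-1}_j$. So $L^{d-1}$ is a completion whenever $\zeta_{d-1}\ge0$.

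By Theorem 3.2, the linear relaxation with a fixed number of stages is therefore solved exactly with polynomially many PSP calls.

**4.2 Quadratic Set Covering.** Let $F$ be the symmetric cost matrix. In the linearization used by MBB, $y_k$ costs $F_{kk}$ and $x_{kl}$ costs $2F_{kl}$. Each pair has the linking rows
$$y_k+y_l-x_{kl}\le1,\qquad y_k-x_{kl}\ge0,\qquad y_l-x_{kl}\ge0 ,$$
and the SRMP contains these rows and $x_{kl}$ whenever both $y_k$ and $y_l$ are present.

Declare the row $y_k-x_{kl}\ge0$ free if $y_k$ is missing and $F_{kl}<0$. The column of $y_k$ is a supply vector for it. If $y_l$ is present, then $x_{kl}$ meets only this free row, and setting $\theta_i=1$ adds nothing to the load of $y_k$. Consequently, $\eta$ is given by (3) for the graph of negative interactions among the *missing* columns.

In particular, $\eta<1$ if this graph is a forest, $\eta\le1$ if each component has at most one cycle, and $\eta<3$ if it is planar, whatever the degrees. The index cannot increase as columns are generated. If $\zeta_t\ge0$, the optimality gap is at most $\varepsilon_t\sum_k\bar c_ky^*_k$, summed over the missing columns. Theorem 3.2 does not apply to QSC, since the first row of each pair has a nonzero right-hand side.

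EXAMPLE 4.1 Take one item, covered by each of the sets $0,1,\dots,n$, where $n\ge3$. Let $F_{00}=1$ and $F_{kk}=7$ for $k\ge1$. Let $F_{kl}=-2$ for neighbors on the cycle $1,2,\dots,n,1$, and let all other entries be zero. The matrix is diagonally dominant, and hence positive semidefinite. Start with $y_0$ alone, so that the item has price $1$.

At any item price $u\ge0$, the row-generating PSP of MBB assigns each missing column the value $7-u-4-4<0$. Their algorithm therefore generates all $n$ remaining columns and all $3\binom{n+1}{2}$ linking rows.

In our test, $\eta=1$, $\varepsilon_2=1/2$ and $\bar c_k=6$. Corollary 3.1 lowers these costs to $4$. Then $U^1=U^2\equiv4$ and $L^1=L^2\equiv0$, and all slacks are nonnegative. The initial solution is thus proved optimal at depth two, without generating any column or row.

**5. Limits of the Guarantees.** We first show that the threshold in Theorem 3.1(d) is correct for each individual sign pattern.

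PROPOSITION 5.1 *Take any sign pattern with index $\eta>1$, and append the columns $\mathbf 1_i$, $i\in R$, to serve as supply vectors. The index is unchanged. There are data with this pattern for which $\zeta_t\ge0$ for every $t$, although no completion exists.*

PROOF. The new columns have load at most $1<\eta$, so the index is unchanged. Let all nonzero entries of $M_R$ be $\pm1$, and let $\bar c_j=1-|N_j|$. Then $W\equiv1$ and $\sigma^0\equiv1$. The updates (5) and (6) change nothing, so $\zeta_t=1$ for all $t$.

A completion $\omega$ would lie in $[0,1]^R$. For such a vector, $\bar c_j(\omega)$ equals one minus the load of $j$ under $\theta=1-\omega$. All loads would then be at most $1$, contradicting $\eta>1$. □

The dependence on the depth is sharp as well.

PROPOSITION 5.2 *Let $\kappa\ge1$ and $t\ge2$ be integers, and let $\Lambda=1+\kappa+\dots+\kappa^{t-1}$. No coefficient smaller than $\kappa^t/\Lambda$ makes (12) valid for all problems of index at most $\kappa$.*

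PROOF. Take an integer $B>\kappa^{t-1}$ and put $\gamma=\kappa^{t-1}/B$. Create one supplier at each of the levels $1,\dots,t-1$, and $B$ suppliers at level $t$. A supplier of level $\ell$ has entry $1$ in a row $a_\ell$ shared by that level, and entry $1$ in $\kappa$ rows of its own, called *exits*. The supplier of level $1$ costs $1+\gamma$, and the others cost $1$.

All consumers have cost $-1$, and their nonzero entries are $-1$. They are as follows.

- One consumer uses only $a_1$.
- Each exit of level $\ell<t$ has a consumer that uses this exit and $a_{\ell+1}$.
- Each exit of level $t$ has a consumer that uses this exit and a new row, in which the supplier of level $1$ has entry $\gamma$.

All these rows are free. Setting $\theta=0$ on the exits and $\theta=1$ elsewhere shows that the index is at most $\kappa$. Use multiples of single suppliers as supply vectors. Let the only explicit constraint be $\sum_{j\in S}f_jz_j\le1$, and take zero prices. Then $V=0$, and $\sigma_j^0=f_j$ for suppliers.

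Induction on $s=1,\dots,t$ in (5) and (6) gives the following. We have $U^s=\gamma$ on the exits of levels below $s$, and $U^s\ge1$ elsewhere. We have $L^s=1$ on $a_1$, $L^s=1-\gamma$ on $a_2,\dots,a_s$, and $L^s=0$ elsewhere. At step $t$, every supplier thus has slack $\gamma$, and every consumer uses a row with $U^t\ge1$. Hence $\zeta_t\ge0$.

Now give the value $\kappa^{\ell-1}$ to the supplier of level $\ell<t$ and to the consumers of its exits. Give the value $\gamma$ to each supplier of level $t$ and to the consumers of its exits, and the value $1$ to the consumer of $a_1$. All linking rows hold with equality. The suppliers cost $\Lambda+\gamma$ in total, and the consumers cost $-(\Lambda+\kappa^t)$. Dividing this vector by $\Lambda+\gamma$ makes it feasible, so
$$V-\mathrm{OPT}\ge\frac{\kappa^t-\gamma}{\Lambda+\gamma},\qquad\text{while}\qquad \sum_{j\in S}\sigma^0_jz^*_j\le1 .$$
Letting $B\to\infty$ proves the claim. □

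The last result applies to every algorithm that outputs its solution column by column, whatever subproblem it uses.

THEOREM 5.1

a. *Let $\eta>1$ be rational and let $\epsilon>0$. There is $\delta>0$ such that, for infinitely many $n$, some instance of (2) with $n$ vertices and index $\eta$ has the following property. Every feasible solution with at most $n^\delta$ positive $y$-variables costs at least $\frac{\eta}{1+\epsilon}\,\mathrm{OPT}$.*

b. *For the cycle on $n$ vertices, (2) has index $1$. Every feasible solution with $\nu<n$ positive $y$-variables costs at least $\frac{\nu}{\nu-1}\,\mathrm{OPT}$.*

PROOF. Let $(y,x)$ be feasible, and suppose that $|E(T)|\le\rho|T|$ for all subsets $T$ of the support of $y$. With $T_\lambda=\{k:y_k>\lambda\}$,
$$1\le\sum_{\{k,l\}\in E}\min\{y_k,y_l\}=\int_0^\infty|E(T_\lambda)|\,d\lambda\le\rho\sum_ky_k. \tag{13}$$
Setting all variables to $1/|E|$ shows that $\mathrm{OPT}\le n/|E|$. For the cycle we may take $\rho=1-1/\nu$, which proves (b).

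For (a), write $\eta=a/b$ with integers $a$ and $b\ge3$. Let $H$ be the cycle on the vertices $1,\dots,b$, with $\lfloor v\eta\rfloor-\lfloor(v-1)\eta\rfloor-1$ loops added at vertex $v$. It has $a$ edges. An arc of $s<b$ consecutive vertices spans at most $\lceil s\eta\rceil-1<s\eta$ edges. Every proper vertex subset is a union of nonadjacent arcs, so the maximum in (3) for $H$ is $\eta$.

We lift $H$ to a graph of large girth, following Margulis (1982). The matrices
$$X=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a free group (Sanov, 1947). Hence so do the conjugates $g_e=X^eYX^{-e}$, $e=1,\dots,a$. Number and orient the edges of $H$, and let $q$ be a large prime. The lift has the vertices $(v,g)$ with $g\in SL_2(\mathbb Z_q)$, so $n=bq(q^2-1)$. An edge $e$ from $v$ to $v'$ gives, for every $g$, an edge from $(v,g)$ to $(v',gg_e)$.

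The lift has $\eta n$ edges. Any division of the edges of $H$ between their ends carries over to the lift with the same loads. The index of the lift is therefore $\eta$, and $\mathrm{OPT}\le1/\eta$.

A cycle of length $\ell$ in the lift gives a nonempty reduced word of length $\ell$ in the $g_e^{\pm1}$ that is the identity modulo $q$. This word is not the identity over the integers, so it has an entry of absolute value at least $q-1$. Its entries are at most $C^\ell$ in absolute value, where $C$ is the largest spectral norm of the $g_e^{\pm1}$. Thus, for large $q$, the lift is simple and has girth at least $c\log n$, where $c>0$ depends only on $H$.

Alon et al. (2002) show that a graph with average degree at least $d\ge2$ and girth at least $\ell$ has at least $(d-1)^{\ell/2-1}$ vertices. So a nonempty set $T$ with $|E(T)|\ge(1+\epsilon)|T|$ has at least $(1+2\epsilon)^{(c\log n)/2-1}$ elements. This exceeds $n^\delta$ for a suitable $\delta>0$ and all large $n$. Applying (13) with $\rho=1+\epsilon$ completes the proof. □

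These instances have $m=1$, bounded $\Delta$, and columns described by $O(\log n)$ bits. The number $n^\delta$ is thus exponential in the parameters of Theorem 3.2. Part (a) matches the limiting ratio $\eta$ of that theorem. Part (b) shows that exact solution with polynomially many columns can already be impossible at $\eta=1$. Since $\tau=4t+3$ for the cycle, it also shows that the error $1/t$ has the best possible order for solutions of that size.

**6. Conclusions and Future Research.** For linking rows with zero right-hand sides and known supply vectors, the index takes the place of the block and sign assumptions of MBB. Below $1$, bounded look-ahead is exact. For problems of covering type, polynomially many PSP calls give an approximation scheme at $\eta=1$, and any ratio above $\eta$ when $\eta>1$. Theorem 5.1 shows that, with polynomially many columns, the first guarantee cannot be made exact and the second cannot be lowered below $\eta$ by a constant for rational $\eta$.

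Several questions remain. We have proved the sharpness of $\varepsilon_t$ at finite depth only for integer indices. Rows with nonzero right-hand sides are allowed in Theorem 3.1, but their duals are not anticipated. Finally, the cost of solving the depth-$t$ PSP depends on the application, and we have not studied it computationally.
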